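# Limits of sampled-data stabilization: the sharp small-margin sampling period for stochastic systems with Lipschitz feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang gave a bound $\hat\tau$ on the sampling intervals that preserve mean-square exponential stability of an Itô system with a quadratic Lyapunov function. It depends on the decay rate $\alpha$, the feedback gain $b$ and a growth constant $\phi$ of the closed-loop drift. It is stated for linear feedback, but its proof applies to Lipschitz feedback. We study how far it can be improved for nonrandom sampling instants, in the worst case over all dimensions and all locally Lipschitz plants with these constants. Let $\alpha\to0$ with $b,\phi$ fixed. For Lipschitz feedback, the largest safe sampling period is asymptotic to $\frac94\alpha^2/(b^2\phi)$, which is $9e/2$ times $\hat\tau$. For aperiodic sampling, the constant lies between $1+2/\sqrt3$ and $9/4$. The obstruction is a smooth autonomous system in which the controller outputs zero at every sample while the state diverges. The same construction shows that, for Lipschitz feedback and all $\alpha\le b/4$, an improvement by a factor of $60$ is impossible. For linear feedback, the correct order as $\alpha\to0$ is instead $\alpha/(b\phi)$.

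## I. Introduction

A digital controller sees its plant only at the sampling instants. Motion between those instants can escape it, as in the classical phenomenon of hidden oscillations [1]. A basic task of sampled-data theory is therefore to turn the data of a continuous-time design into a safe sampling interval. For deterministic nonlinear systems, explicit formulas are available [11].

For Itô systems, Mao [8] obtained such an interval, and it was enlarged in [9], [15]. Linear systems admit a more precise analysis, including dwell-time conditions [2] and a necessary and sufficient condition for stabilization under control-linear noise [3]. Exact thresholds were recently found for a scalar linear system with Brownian feedback [14]. Without linear growth, sampling can destroy stability at every period [12]. For nonlinear systems of linear growth, the results known to us are sufficient conditions that come with no matching counterexamples.

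Huang [6] models the sampled-data loop as a stochastic impulsive system. He derives a bound $\hat\tau$ in terms of three design constants $\alpha,b,\phi$, and a variant of it improves on [8], [9], [15] in the examples of [6]. As the decay rate $\alpha$ tends to zero, $\hat\tau\sim\alpha^2/(2eb^2\phi)$. The square arises because the state moves by about $\sqrt T$ during a period $T$. That movement is mostly a martingale increment, so one might expect its effect to average out.

We show that it does average out for linear feedback, but need not for the nonlinear feedback with which [6, Section IV] begins. For Lipschitz feedback, the square is unavoidable even with periodic sampling, autonomous coefficients and one Brownian motion (Theorem 1). This is already so in dimension five (Theorem 2). We then prove a stability criterion (Theorem 3) that matches the first construction as $\alpha\to0$. In the worst case over all dimensions, this gives the exact asymptotic constant for periodic sampling and determines the aperiodic constant within $5\%$ (Theorem 4). As in [6], the growth of the plant is bounded, but its Lipschitz constants are not.

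## II. A class of sampled-data stochastic systems

Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$, and $\wedge$ for the minimum. We identify $\mathbb C^K$ with $\mathbb R^{2K}$, so $x^Ty$ is always the real inner product.

A sampling sequence $0=t_0<t_1<\cdots$ is nonrandom. Its gaps are bounded away from zero and have a finite supremum $\overline{\Delta t}$. Put $t_*=t_k$ for $t\in[t_k,t_{k+1})$. Consider the system on $\mathbb R^n$

$$dx(t)=[f(x(t))+u(x(t_*))]\,dt+g(x(t))\,dW(t),\qquad x(0)=x_0. \tag{1}$$

**Assumption 1.** The functions $f,g$ are locally Lipschitz and $u(0)=0$. With $F=f+u$ and constants $\alpha,b,\phi>0$, for all $x,y$,

$$2x^TF(x)+|g(x)|^2\le-2\alpha|x|^2, \tag{2a}$$

$$|F(x)+\alpha x|\le\phi|x|, \tag{2b}$$

$$|u(x)-u(y)|\le b|x-y|. \tag{2c}$$

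Let $\mathcal C(\alpha,b,\phi)$ be the class of all such systems, with $n$ and $m$ arbitrary. Conditions (2a) and (2b) imply

$$|g(x)|^2\le2\phi|x|^2,\qquad |F(x)|\le(\alpha+\phi)|x|. \tag{3}$$

Hence (1) has a unique solution, with finite moments [7]. Its drift is $F(x)+w$, where $w(t)=u(x(t_*))-u(x(t))$ is the hold error. Itô's formula gives

$$\frac{d}{dt}\mathbb E|x|^2\le-2\alpha\,\mathbb E|x|^2+2\,\mathbb E[x^Tw]. \tag{4}$$

**Definition 1.** System (1) is *stable* if there are $C,\mu>0$ such that $\|x(t)\|\le Ce^{-\mu t}|x_0|$ for all $x_0$ and $t\ge0$. Let $T_{\rm ap}$ be the supremum of those $\tau$ for which every system in $\mathcal C(\alpha,b,\phi)$ is stable under every sampling sequence with $\overline{\Delta t}\le\tau$. Define $T_{\rm per}$ in the same way using only periodic sequences. Thus $T_{\rm ap}\le T_{\rm per}$.

For $u(x)=Bx$, Assumption 1 is the hypothesis of [6, Theorem 4], in coordinates where the Lyapunov function is $|x|^2$. The constants there are $\bar\alpha=\alpha$, $\bar\alpha_b=b^2$ and $\bar\alpha_f=\phi^2$. That theorem, in the form of [6, Remark 4], asserts stability when $\overline{\Delta t}<\hat\tau$, where

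$$\hat\tau=\max_{0<q<1}\frac{-q\ln q}{2b\,\big[q+(1+\phi/\alpha)\sqrt q+b\phi/\alpha^2\big]}. \tag{5}$$

**Remark 1.** The proof in [6] uses $B$ only through $|By|\le b|y|$, where $y=x(t)-x(t_*)$. Replacing $By$ by $u(x)-u(x-y)$ extends it to all of $\mathcal C(\alpha,b,\phi)$. Our proofs do not use this fact, and (5) serves only for comparison.

Our main question is the following.

*How long can the sampling intervals be, if only the constants $\alpha,b,\phi$ are known?*

## III. Destabilization by hidden oscillations

### A. A system with an explicit divergent solution

**Theorem 1.** *Suppose that $\alpha,b,\phi,T>0$ satisfy*

$$\alpha<\frac23\,b\sqrt{\phi T}\;\frac{e^{-\phi T/8}}{1+\phi T}. \tag{6}$$

*Then $\mathcal C(\alpha,b,\phi)$ contains a system with $m=1$ and globally Lipschitz $C^\infty$ coefficients that has the following property. Under sampling with period $T$, for some $x_0$, almost surely $u(x(kT))=0$ for all $k\ge0$, and $|x(t)|$ is nonrandom and grows exponentially.*

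Noise tangent to a circle increases the radius deterministically, a device used for example in [4]. We apply such noise to many complex coordinates in turn. The vector of their moduli then follows a nonrandom curve that covers distance about $\sqrt{2\phi t}$ in time $t$, which a bounded drift cannot do for small $t$. The curve approximates a helix in Hilbert space, in the sense of [13]. The feedback will vanish at the points of the curve that are sampled.

Put $\ell(s)=\sqrt{2(1-e^{-\phi s})}$. The next lemma, proved in the Appendix, supplies the curve.

**Lemma 1.** *Let $\phi,T,\varepsilon>0$. There are a positive integer multiple $L$ of $T$, an integer $K$, numbers $z_1,\dots,z_K\in\mathbb C$, and smooth $L$-periodic maps $\rho,\chi:\mathbb R\to\mathbb R^K$ with $|\rho|=|\chi|=1$ and all $\rho_j>0$, such that for all $t\in\mathbb R$ and $k\in\mathbb Z$,*

$$(\rho_j^2)'=-2\phi\rho_j^2+2\phi\chi_j^2, \tag{7a}$$

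$$\sum_jz_j\rho_j^2(t)=e^{2\pi it/L}, \tag{7b}$$

$$|\rho(t)-\rho(kT)|\ge\ell(\operatorname{dist}(t,T\mathbb Z))-\varepsilon. \tag{7c}$$

*Proof of Theorem 1.* We construct in turn the feedback, the plant and the solution. By (6), we can fix $\varepsilon>0$ so small that the number $c=b/(1+\phi T+\varepsilon\sqrt{\phi T})$ satisfies

$$\mu:=c\Big(\frac23\sqrt{\phi T}\,e^{-\phi T/8}-3\varepsilon\Big)-\alpha>0. \tag{8}$$

Apply Lemma 1 and work in $\mathbb C^K$. Write $[x]=(|x_1|,\dots,|x_K|)$ and $\hat x=x/|x|$.

*Step 1: The feedback.* The function

$$\psi_0(x)=\sqrt{\phi T}\wedge\min_k\big|[x]-\rho(kT)\big|$$

is $1$-Lipschitz. Let $\psi$ be the convolution of $(\psi_0-\varepsilon)^+$ with a smooth radial probability density supported in the ball of radius $\varepsilon$. Then $\psi$ is smooth and $1$-Lipschitz, depends only on $[x]$, and satisfies

$$0\le\psi\le\sqrt{\phi T},\qquad\psi\ge\psi_0-2\varepsilon,\qquad\psi(\rho(kT))=0. \tag{9}$$

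For $0\le s\le T/2$ we have $\sqrt{2\phi s}\,e^{-\phi T/8}\le\ell(s)\le\sqrt{\phi T}$, because $re^{-r/2}\le1-e^{-r}\le r$ for $r\ge0$. By (7c) and (9), for every $k$,

$$\frac1T\int_{kT}^{(k+1)T}\psi(\rho(t))\,dt\ \ge\ \frac2T\int_0^{T/2}\ell(s)\,ds-3\varepsilon\ \ge\ \frac23\sqrt{\phi T}\,e^{-\phi T/8}-3\varepsilon. \tag{10}$$

Choose a smooth $\beta:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[1,\infty)$, and satisfies $|r\beta'(r)|\le\varepsilon$. Define

$$u(x)=-c\,\beta(|x|)\,\psi(\hat x)\,x.$$

The derivative of $\psi(\hat x)x$ is $\psi I+\hat xv^T$, where $v\perp\hat x$ and $|v|\le1$. Its operator norm is

$$\tfrac12\big(|v|+\sqrt{|v|^2+4\psi^2}\big)\le1+\psi^2\le1+\phi T.$$

Differentiating $\beta$ adds at most $\varepsilon\sqrt{\phi T}$. By the choice of $c$, condition (2c) holds.

*Step 2: The plant.* Let $U$ be the open cone on which all $x_j\ne0$ and $\sum_jz_j|x_j|^2\ne0$. On $U$ define the smooth clock

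$$\vartheta(x)=\frac L{2\pi}\arg\sum_jz_j|x_j|^2\in\mathbb R/L\mathbb Z.$$

By (7b), if $[\hat x]=\rho(t)$, then $x\in U$ and $\vartheta(x)=t$ modulo $L$. Choose a smooth function $\eta$ from the unit sphere to $[0,1]$, supported in $U$ and equal to $1$ on the compact set $\{x:[x]\in\rho(\mathbb R)\}$. Put $\sigma(x)=\beta(|x|)\eta(\hat x)$ and

$$g_j(x)=i\sqrt{2\phi}\,\sigma(x)\,\chi_j(\vartheta(x))\,|x|\,\frac{x_j}{|x_j|},\qquad F(x)=-\big(\alpha+\phi\sigma^2(x)\big)x,$$

with $g=0$ outside $U$. Let $f=F-u$.

Since $|g|^2=2\phi\sigma^2|x|^2$, condition (2a) holds with equality, and (2b) is clear. All coefficients are smooth and are homogeneous of degree one on $|x|\ge1$. Hence they are globally Lipschitz.

*Step 3: The solution.* Put $\gamma_j=\sqrt{2\phi}\,\chi_j/\rho_j$ and

$$R(t)=\exp\Big(\alpha T+\int_0^t[c\psi(\rho(s))-\alpha]\,ds\Big),\qquad x_j(t)=R(t)\rho_j(t)\exp\Big(i\int_0^t\gamma_j(s)\,dW(s)\Big).$$

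By (8) and (10), $|x(t)|=R(t)\ge e^{\mu t_*}\ge1$. Therefore $\sigma(x(t))=1$ and $\vartheta(x(t))=t$ modulo $L$.

Equation (7a) says that $\rho_j'/\rho_j-\gamma_j^2/2=-\phi$. Itô's formula now gives

$$dx_j=[c\psi(\rho(t))-\alpha-\phi]\,x_j\,dt+i\gamma_jx_j\,dW=f_j(x)\,dt+g_j(x)\,dW.$$

By (9), $u(x(kT))=0$ for every $k$. So $x(t)$ is the solution of (1) with $x_0=e^{\alpha T}\rho(0)$, and it has the stated properties. ∎

**Corollary 1.** *For all $\phi>0$ and $0<\alpha\le b/4$,*

$$T_{\rm ap}\le T_{\rm per}\le\frac{4\alpha^2}{b^2\phi}\wedge\frac{6.5}{b}<60\,\hat\tau.$$

*Proof.* For $T=4\alpha^2/(b^2\phi)$ we have $\phi T\le1/4$. The right side of (6) is then at least $\frac43\cdot\frac45e^{-1/32}\alpha>\alpha$, so Theorem 1 applies.

The second bound comes from classical pathological sampling. On $\mathbb C$, take $\omega=\sqrt{b^2-\alpha^2}$, $f(x)=-i\omega x$, $u(x)=(-\alpha+i\omega)x$ and $g=0$. Assumption 1 holds. The period $T=2\pi/\omega<6.5/b$ gives $x(kT)=x_0$ for all $k$.

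Finally, $q=1/e$ in (5) gives $1/\hat\tau\le2e(0.98\,b+1.16\,b^2\phi/\alpha^2)$, and $2e(0.98\cdot6.5+1.16\cdot4)<60$. ∎

**Remark 2.** A bound on $D^2u$ would not remove the obstruction. Replacing each coefficient $h(x)$ by $\Lambda h(x/\Lambda)$ preserves the conclusion of Theorem 1 and divides $\sup|D^2u|$ by $\Lambda$. Alternatively, taking $\beta\equiv1$ gives homogeneous Lipschitz coefficients and divergence from arbitrarily small initial values.

**Remark 3.** The example also passes the discrete-time design test of [6, Section IV-B]. By (2a) and (3), one Euler–Maruyama step of size $h$ multiplies the second moment by at most $1-2\alpha h+(\alpha+\phi)^2h^2$. This is less than $1$ for $h<2\alpha/(\alpha+\phi)^2$. Thus the approximate model is stable for stepsizes of order $\alpha$, while the implemented loop diverges at a period of order $\alpha^2$.

### B. A system of dimension five

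The dimension in Theorem 1 depends on the parameters. At the cost of a worse constant, it can be fixed.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Given $b,\phi>0$, if $T$ is sufficiently small and $0<\alpha\le c_0b\sqrt{\phi T}$, then some system in $\mathcal C(\alpha,b,\phi)$ with $n=5$ and $m=1$ is not stable under sampling with period $T$.*

*Proof.* We define the system, confine its solution to a cone, and compute its mean growth. The constants in $O(\cdot)$ are nonrandom and depend only on $b,\phi$.

*Step 1: The system.* For $x=(x_1,x_2,x_3)\in\mathbb C\times\mathbb C\times\mathbb R$, put $R=|x|$, $\theta_j=\arg x_j$ for $j=1,2$, and $\lambda=\arcsin(x_3/R)$. Let $Z=\partial x/\partial\lambda$, with $R$ and the direction of $(x_1,x_2)$ held fixed. Then $Z\perp x$ and $|Z|=R$. Let

$$\Gamma=\{x\ne0:\ |x_1|=|x_2|,\ |\lambda-\pi/4|\le\pi/8\}.$$

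Fix a smooth function $\eta$ of $x/|x|$ with values in $[0,1]$, equal to $1$ near $\Gamma$ and supported in $\{x_1x_2\ne0,\ x_3>0\}$. Set

$$\nu=\frac{2\pi}T,\qquad M=\big\lceil\sqrt{6\nu/\phi}\,\big\rceil,\qquad N=\lceil4\nu/\phi\rceil,\qquad\zeta=M\theta_1-N\theta_2,$$

$$A(\zeta)=\frac{4-2\sin\zeta}{2+\cos\zeta}\in[2/3,6],\qquad a=\frac{\eta\sqrt{\nu A(\zeta)}}M.$$

Define

$$g=(iax_1,0,0),\qquad u=\Big(0,0,\frac{c_1b}M\,\eta R\cos M\theta_1\Big),$$

$$F=-\alpha x+\Big(-\frac{a^2}2x_1,\ \frac{i\nu}Nx_2,\ 0\Big)+\frac\phi4\,\eta\Big(\frac\pi4-\lambda\Big)Z,$$

and $f=F-u$. These functions are smooth away from $0$ and homogeneous of degree one, hence Lipschitz.

Condition (2a) holds with equality. Condition (2b) follows from $a^2\le\phi$, $\nu/N\le\phi/4$ and $\eta|\pi/4-\lambda|\le1$. Since $R/|x_1|$ is bounded on the support of $\eta$, condition (2c) holds for a small absolute constant $c_1>0$.

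*Step 2: Confinement.* Start in $\Gamma$ with $R=1$, $\lambda=\pi/4$ and $\theta_2=0$. While the solution stays in $\Gamma$, the ratio $|x_1|/|x_2|$ is constant and

$$d\theta_1=a\,dW,\qquad\dot\theta_2=\frac\nu N,\qquad\dot R=-\alpha R+w_3\sin\lambda,\qquad\dot\lambda=\frac\phi4\Big(\frac\pi4-\lambda\Big)+\frac{w_3}R\cos\lambda.$$

Here $|w_3|\le c_1b\,(R(t)+R(t_*))/M$ and $1/M=O(\sqrt T)$. Hence $R(t)/R(t_*)=1+O(T)$ and $w_3/R=O(\sqrt T)$. The equation for $\lambda$ then gives $|\lambda-\pi/4|=O(\sqrt T)$. So for small $T$ the solution never leaves $\Gamma$, and

$$\frac d{dt}\ln R=-\alpha+\frac{c_1b}{\sqrt2M}\big[\cos M\theta_1(t_*)-\cos M\theta_1(t)\big]+O(T). \tag{11}$$

*Step 3: Growth.* On the circle, $d\zeta=-\nu\,dt+\sqrt{\nu A(\zeta)}\,dW$. The density $p(\zeta)=(2+\cos\zeta)/(4\pi)$ is invariant, because $p'+\frac12(Ap)''=0$. Choose $\theta_1(0)$ at random, independently of $W$, so that $\zeta(0)$ has this density. Since $M\theta_1=\zeta+\nu t$, we get $\mathbb E\cos M\theta_1(t)=\frac14\cos\nu t$.

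The expectation of the bracket in (11) therefore has average $1/4$ over each period. Consequently,

$$\mathbb E\ln R(kT)\ge kT\Big(\frac{c_1b}{4\sqrt2M}-\alpha-O(T)\Big).$$

For small $T$ we have $M\le7/\sqrt{\phi T}$, and with $c_0=c_1/50$ the factor in parentheses is positive. By Jensen's inequality, $\mathbb E|x(kT)|^2\to\infty$. All the initial values have norm $1$, so the system is not stable. ∎

## IV. Stability up to the limit

We begin with a simple explicit criterion, which estimates the hold error directly.

**Proposition 1.** *Every system in $\mathcal C(\alpha,b,\phi)$ is stable if $\overline{\Delta t}\le T$ and*

$$\alpha':=\tfrac23\,b\sqrt{(2\phi+\alpha/2)T}\;e^{(\alpha+b)T}<\alpha.$$

*Proof.* Let $x_0\ne0$. On $[0,t_1]$ put $X=\|x\|$ and $Y=\|x-x_0\|$. By (4),

$$X(t)\le e^{-\alpha t}\Big(|x_0|+b\int_0^te^{\alpha s}Y(s)\,ds\Big). \tag{12}$$

Since $Y(0)=0$, we have $X\le|x_0|$ on a maximal interval $[0,t']\subset[0,t_1]$ with $t'>0$. By (2a) and (2b),

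$$2(x-x_0)^TF+|g|^2\le-2\alpha|x|^2+2(\alpha+\phi)|x_0||x|\le\tfrac\alpha2|x_0|^2+2\phi|x_0||x|.$$

Thus $(Y^2)'\le(2\phi+\alpha/2)|x_0|^2+2bY^2$ on $[0,t']$, and so $Y(t)\le\sqrt{(2\phi+\alpha/2)t}\,e^{bt}|x_0|$ there. Substitution in (12) gives

$$X(t)\le e^{-\alpha t}(1+\alpha't)|x_0|\le e^{-(\alpha-\alpha')t}|x_0|.$$

Hence $t'=t_1$. Conditioning at successive sampling instants extends the last bound to all $t$. ∎

As $\alpha\to0$, this allows $T\sim\frac98\alpha^2/(b^2\phi)$, which is half of the limit set by Theorem 1. To close the gap we use the fact that the mean input cannot keep drifting in one direction over many periods. The next lemma expresses this. Its proof matches points level by level, as is done in transport with concave cost on the line [10]. Put

$$\kappa=\frac{\sqrt2}3\ \text{ for periodic sampling},\qquad\kappa=\Big(\sqrt3-\frac32\Big)^{1/2}\ \text{ for general sampling}.$$

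**Lemma 2.** *Let $\overline{\Delta t}\le T$ and let $S>0$ be a sampling instant. If $v:[0,S]\to\mathbb R$ satisfies $|v(t)-v(s)|\le H\sqrt{|t-s|}$, then*

$$\int_0^S[v(t_*)-v(t)]\,dt\le H\big(\kappa S\sqrt T+T\sqrt S\big).$$

*Proof.* Let $T'\le T$ be the longest gap in $[0,S]$. For $0<y<T'$, take each gap in $[0,S]$ that is longer than $y$ and form the interval $[t_k,t_{k+1}-y]$. List these intervals in order as $[r_j,s_j]$, $1\le j\le N(y)$, and let $A(y)$ be their total length. The integral equals $\int_0^{T'}D(y)\,dy$, where

$$D(y)=\sum_{j=1}^N[v(r_j)-v(s_j)]=v(r_1)-v(s_N)+\sum_{j=1}^{N-1}[v(r_{j+1})-v(s_j)].$$

By the Cauchy–Schwarz inequality, the first expression is at most $H\sqrt{NA}$. The second is at most $H\sqrt S+H\sqrt{N(S-A)}$. It therefore suffices to show that

$$J:=\int_0^{T'}\sqrt{N\,(A\wedge(S-A))}\,dy\le\kappa S\sqrt T.$$

Since $A'=-N$ almost everywhere, the variable $a=1-A/S$ increases from $0$ to $1$. The function $\omega(a)=dy/da=S/N$ is nondecreasing and has integral $T'$. With $m_0(a)=\sqrt{a\wedge(1-a)}$,

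$$J=S\int_0^1m_0\sqrt\omega\,da.$$

For periodic sampling, $\omega\equiv T'$ and $\int_0^1m_0=\sqrt2/3$, which proves the claim.

In general, put $a_0=2-\sqrt3$ and $m_1(a)=\sqrt{a\wedge a_0}$. Then

$$\int_0^1m_1=\sqrt{a_0}\Big(1-\frac{a_0}3\Big)=\frac{\sqrt2}3,\qquad\int_0^1m_1^2=a_0-\frac{a_0^2}2=\sqrt3-\frac32.$$

The difference $m_0-m_1$ has integral zero. It is nonnegative before $1-a_0$ and nonpositive after it. Since $\omega$ is nondecreasing, $\int m_0\sqrt\omega\le\int m_1\sqrt\omega$. By the Cauchy–Schwarz inequality, the last integral is at most $\kappa\sqrt T$. ∎

**Theorem 3.** *There are $C_0,T_0>0$, depending only on $b$ and $\phi$, with the following property. If $0<\alpha\le1$, $\overline{\Delta t}\le T\le T_0$ and*

$$\alpha>b\sqrt{2\phi T}\,\big(\kappa+C_0T^{1/4}\big), \tag{13}$$

*then every system in $\mathcal C(\alpha,b,\phi)$ is stable.*

*Proof.* We work on a window that is short but contains many samples. We estimate increments on it, prove contraction across it, and iterate. Let $T\le1$. The constants $C,C_1$ depend only on $b$ and $\phi$, and in particular not on the dimension.

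*Step 1: Increments.* Let $0<S\le2$. By (2c), (3) and Gronwall's inequality, $\|x(t)\|\le C|x_0|$ on $[0,S]$. For $0\le s\le t\le S$, the Itô isometry then gives

$$\|x(t)-x(s)\|\le C|x_0|(t-s)+\sqrt{2\phi(t-s)}\,\sup_{r\le S}\|x(r)\|.$$

Use this first with $s=0$, and then insert the resulting bound on the supremum. We obtain

$$\|x(t)-x_0\|\le C\sqrt S\,|x_0|,\qquad\|x(t)-x(s)\|\le\sqrt{2\phi(t-s)}\,(1+C\sqrt S)|x_0|. \tag{14}$$

In particular, $\mathbb E|x(t)|^2\ge(1-C\sqrt S)|x_0|^2$ and $\|w(t)\|\le C\sqrt T|x_0|$ on $[0,S]$.

*Step 2: Contraction.* Let $S$ be the first sampling instant with $S\ge\sqrt T$, so that $S\le2\sqrt T$. Put $v(t)=x_0^T\,\mathbb Eu(x(t))$. By (2c) and (14), Lemma 2 applies with $H=b\sqrt{2\phi}\,(1+C\sqrt S)|x_0|^2$. Moreover,

$$\mathbb E[x^Tw]=v(t_*)-v(t)+\mathbb E[(x-x_0)^Tw]\le v(t_*)-v(t)+C\sqrt{ST}\,|x_0|^2.$$

Integrate (4), using $\sqrt S\le\sqrt2\,T^{1/4}$ and $\sqrt{T/S}\le T^{1/4}$. This gives $\mathbb E|x(S)|^2\le(1-2\mu S)|x_0|^2$, where

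$$\mu=\alpha\big(1-C_1T^{1/4}\big)-b\sqrt{2\phi T}\,\big(\kappa+C_1T^{1/4}\big).$$

Choose $T_0\le1$ with $C_1T_0^{1/4}\le1/2$, and put $C_0=4C_1$. Then (13) implies $\mu>0$, and $\|x(S)\|\le e^{-\mu S}|x_0|$.

*Step 3: Iteration.* Apply Step 2 on successive windows, conditionally on the state at the start of each. The constants are the same on every window, so $\|x(t)\|\le e^{-\mu t}|x_0|$ at all their endpoints. Step 1 controls the times in between. ∎

**Theorem 4.** *Fix $b,\phi>0$ and let $\alpha\to0$. Then*

$$T_{\rm per}=\Big(\frac94+o(1)\Big)\frac{\alpha^2}{b^2\phi},\qquad\Big(1+\frac2{\sqrt3}-o(1)\Big)\frac{\alpha^2}{b^2\phi}\le T_{\rm ap}\le T_{\rm per}.$$

*In particular, $T_{\rm per}/\hat\tau\to9e/2$, and $11.7<T_{\rm ap}/\hat\tau<12.3$ for all sufficiently small $\alpha$.*

*Proof.* Put $T=\theta\alpha^2/(b^2\phi)$ with $\theta>0$ fixed. If $\theta>9/4$, then (6) holds for small $\alpha$. If $\theta<1/(2\kappa^2)$, then (13) holds for small $\alpha$. The two values of $1/(2\kappa^2)$ are $9/4$ and $1+2/\sqrt3$. Finally, (5) gives $\hat\tau\sim\alpha^2/(2eb^2\phi)$. ∎

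## V. Systems with linear feedback

When the feedback is linear, the martingale increment has no first-order effect on the mean. Cancellations of this kind are familiar for linear stochastic delay systems; see, for example, [5]. We record the consequence for the class in [6, Theorem 4]. Define $T^{\rm lin}_{\rm ap}$ and $T^{\rm lin}_{\rm per}$ as in Definition 1, allowing only $u(x)=Bx$. The plant may still be nonlinear.

**Proposition 2.** *Fix $b,\phi>0$ and let $\alpha\to0$. Then*

$$\Big(\frac23-o(1)\Big)\frac\alpha{b\phi}\le T^{\rm lin}_{\rm ap}\le T^{\rm lin}_{\rm per}\le(2+o(1))\frac\alpha{b\phi}.$$

*Proof.* Let $\overline{\Delta t}\le T=\theta\alpha/(b\phi)$ with $\theta>0$ fixed. On $[0,t_1)$ put $y=x-x_0$. Then

$$\mathbb E[x^Tw]=-x_0^TB\,\mathbb Ey-\mathbb E[y^TBy].$$

By (3), and by (14) with $S=t_1$,

$$|\mathbb Ey(t)|\le(\phi+\alpha+C\sqrt T)\,t\,|x_0|,\qquad\mathbb E|y(t)|^2\le(2\phi+C\sqrt T)\,t\,|x_0|^2.$$

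Integrating (4) gives

$$\mathbb E|x(t_1)|^2\le\Big\{1-t_1\big[2\alpha(1-C\sqrt T)-bT(3\phi+\alpha+C\sqrt T)\big]\Big\}|x_0|^2.$$

The square bracket is positive when $\theta<2/3$ and $\alpha$ is small. Stability follows by iteration.

For the upper bound, take $f(x)=(-\alpha+i\phi-ib)x$, $u(x)=ibx$ and $g=0$ on $\mathbb C$, with period $T$. Assumption 1 holds, and Taylor expansion gives

$$|x(T)|^2=\big[1-2\alpha T+(2\alpha^2+b\phi)T^2+O(T^3)\big]|x_0|^2.$$

The factor exceeds $1$ when $\theta>2$ and $\alpha$ is small. ∎

**Remark 4.** For linear feedback, (5) can thus be improved by a factor of order $b/\alpha$ as $\alpha\to0$, and by no larger order. By Theorem 4, any asymptotic improvement beyond $9e/2$ must use more than Assumption 1.

## VI. Illustrative example

Take $\alpha=1$ and $b=\phi=10$. Formula (5) gives $\hat\tau\approx1.72\times10^{-4}$. At $T=1.07\times10^{-3}$, Proposition 1 applies with $\alpha'\approx0.9991$. At $T=2.4\times10^{-3}$, the right side of (6) is approximately $1.0056$. Therefore

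$$1.07\times10^{-3}\le T_{\rm ap}\le T_{\rm per}\le2.4\times10^{-3}.$$

For these constants and Lipschitz feedback, the bound (5) can be multiplied by $6$ but not by $14$.

## VII. Conclusion and future work

Under a quadratic Lyapunov inequality and a linear growth bound, noise can conceal a divergent motion from a Lipschitz controller at sampling periods of order $\alpha^2$. In the worst case over all dimensions, the critical period is asymptotic to $\frac94\alpha^2/(b^2\phi)$ as $\alpha\to0$.

We have not determined the exact constant for aperiodic sampling, for a fixed dimension, or for linear feedback. We also do not know the smallest dimension in which the square is necessary. Our examples have no bound on the Lipschitz constant of $g$ that is uniform as $T\to0$, so they do not address classes in which that constant is prescribed.

## Appendix

*Proof of Lemma 1.* Choose a positive integer multiple $L$ of $T$ with $e^{-\phi L/2}\le\varepsilon^2/6$, and put $\Omega=2\pi/L$. On $\mathbb R/L\mathbb Z$ consider the probability density

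$$p(t)=\frac{2\phi e^{-2\phi t}}{1-e^{-2\phi L}},\qquad0\le t<L.$$

It satisfies $p'=-2\phi p+2\phi\delta_0$ as a distribution. For $0\le s\le L/2$, splitting the integral at $L-s$ gives

$$\int_0^L\sqrt{p(r)p(r+s)}\,dr\le e^{-\phi s}+e^{-\phi(L-s)}\le e^{-\phi s}+\frac{\varepsilon^2}6. \tag{15}$$

Let $\Phi_M$ be the positive multiple of $\cos^{2M}(\pi t/L)$ with $\int_0^L\Phi_M^2=1$. Let $p_M=p*\Phi_M^2$, the convolution on the circle. Then $p_M$ is a strictly positive trigonometric polynomial of degree at most $2M$. It has integral $1$ and satisfies

$$p_M'=-2\phi p_M+2\phi\Phi_M^2. \tag{16}$$

As $M\to\infty$, we have $p_M\to p$ in $L^1$, and hence $\sqrt{p_M}\to\sqrt p$ in $L^2$. Also

$$\hat p_M:=\int_0^Le^{-i\Omega r}p_M(r)\,dr\ \longrightarrow\ \frac{2\phi}{2\phi+i\Omega}\ne0.$$

Fix $M$ so large that $\hat p_M\ne0$ and that replacing $p$ by $p_M$ changes the integral in (15) by at most $\varepsilon^2/6$ for every $s$.

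For $K\ge2M+2$ and $s_j=jL/K$, define

$$\rho_j(t)=\sqrt{\tfrac LK\,p_M(t-s_j)},\qquad\chi_j(t)=\sqrt{\tfrac LK}\,\Phi_M(t-s_j),\qquad z_j=\frac{e^{i\Omega s_j}}{\hat p_M}.$$

Equation (16) gives (7a). Riemann sums on $K$ equally spaced nodes are exact for trigonometric polynomials of degree less than $K$. This gives $|\rho|=|\chi|=1$ and (7b).

Finally, $\rho(t)^T\rho(t')$ is a Riemann sum for $\int_0^L\sqrt{p_M(t-r)p_M(t'-r)}\,dr$. Take $K$ so large that the error is at most $\varepsilon^2/6$ for all $t,t'$. Since $L$ is a multiple of $T$, the distance from $t$ to $kT$ on the circle is at least $s=\operatorname{dist}(t,T\mathbb Z)$. Therefore $\rho(t)^T\rho(kT)\le e^{-\phi s}+\varepsilon^2/2$. It follows that $|\rho(t)-\rho(kT)|^2\ge\ell(s)^2-\varepsilon^2$, which implies (7c). ∎

## References

[1] K. J. Åström, B. Wittenmark, *Computer-Controlled Systems: Theory and Design*, 3rd ed., Prentice Hall, 1997.

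[2] C. Briat, "Stability analysis and stabilization of stochastic linear impulsive, switched and sampled-data systems under dwell-time constraints," arXiv:1603.01751, 2016.

[3] C. Cheng, X. Chen, "Feedback stabilization for sampled linear systems with control-linear noise," arXiv:2609.30438, 2026.

[4] E. R. Fernholz, I. Karatzas, J. Ruf, "Volatility and arbitrage," *Ann. Appl. Probab.*, vol. 28, pp. 378–417, 2018.

[5] E. Fridman, L. Shaikhet, "Simple LMIs for stability of stochastic systems with delay term given by Stieltjes integral or with stabilizing delay," *Syst. Contr. Lett.*, vol. 124, pp. 83–91, 2019.

[6] L. Huang, "Stabilization of cyber-physical systems: a foundational theory of computer-mediated control systems," arXiv:2303.01851, 2023.

[7] X. Mao, *Stochastic Differential Equations and Applications*, 2nd ed., Horwood, 2007.

[8] X. Mao, "Stabilization of continuous-time hybrid stochastic differential equations by discrete-time feedback control," *Automatica*, vol. 49, pp. 3677–3681, 2013.

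[9] X. Mao, W. Liu, L. Hu, Q. Luo, J. Lu, "Stabilization of hybrid stochastic differential equations by feedback control based on discrete-time state observations," *Syst. Contr. Lett.*, vol. 73, pp. 88–95, 2014.

[10] R. J. McCann, "Exact solutions to the transportation problem on the line," *Proc. R. Soc. Lond. A*, vol. 455, pp. 1341–1380, 1999.

[11] D. Nešić, A. R. Teel, D. Carnevale, "Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems," *IEEE Trans. Automat. Contr.*, vol. 54, pp. 619–624, 2009.

[12] K. Sun, Y. Wang, S. Zhou, W. Lin, X. Mao, "High-probability sampled-data stabilization of general nonlinear stochastic systems," arXiv:2609.27345, 2026.

[13] J. von Neumann, I. J. Schoenberg, "Fourier integrals and metric geometry," *Trans. Amer. Math. Soc.*, vol. 50, pp. 226–251, 1941.

[14] Z. Wen, X. Mao, Y. Liu, H. Zhou, "Exact sampling thresholds for a scalar linear system with Brownian feedback based on discrete observations," arXiv:2612.11448, 2026.

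[15] S. You, W. Liu, J. Lu, X. Mao, Q. Qiu, "Stabilization of hybrid systems by feedback control based on discrete-time state observations," *SIAM J. Control Optim.*, vol. 53, pp. 905–925, 2015.
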